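# Metamorphic Moving Horizon Estimation Revisited: Short Proofs and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines the two central theorems of Kong and Sukkarieh on metamorphic moving horizon estimation (MHE), which blends an existing observer into the MHE cost through a parameter $\lambda\in(0,1)$. The first says that the Riccati matrix of the arrival cost is nondecreasing in $\lambda$ when its initial value is fixed. We prove it in a few lines, under weaker hypotheses, by a classical order argument. The second, their main stability theorem, says that a stable observer always yields a stable estimator, whose error decays faster as $\lambda$ grows for suitable weights. It cannot be proved at full strength because it is false: we give a two-state counterexample. We then give a short proof of all its conclusions under one additional matrix inequality, which is also necessary for the decay assertion in the authors' Lyapunov sense. The inequality can be met for contractive observers, for deadbeat observers, and for any stable observer if the horizon is long enough or the prior term is suitably reweighted.

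## I. Introduction

MHE computes state estimates by fitting a model to a sliding window of measurements. Some formulations optimize over the initial state and the disturbances, and summarize older data by a Riccati recursion [2]. Others optimize over the initial state alone [3], possibly with an observer running inside the window [4], [5]. Kong and Sukkarieh [1] introduced into both formulations a parameter $\lambda$ that moves the estimator away from a given observer. Their Theorem 1 describes the forgetting of old data in the first formulation. Their Theorem 2, which we regard as the main result, asserts stability and improving error decay in the second. All references to [1] are to its extended arXiv version.

Our aim is to prove these results as simply as possible. The outcome differs for the two theorems.

Theorem 1 of [1] is proved in full in Section II, together with its steady-state corollary. The original proof differentiates the Riccati recursion term by term, takes a matrix square root and refactors the result. Ours uses only that matrix inversion reverses order. Monotonicity of the Riccati map and its information form are classical [6], [7], and we claim no novelty for that mechanism.

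Theorem 2 of [1] is false as stated, as Section IV shows. Its proof infers $PW+WP>0$ from the positivity of the eigenvalues of $PW$, where $P,W>0$, and this inference is invalid. Section III shows that $PW+WP\ge0$ is exactly the condition under which the three conclusions hold together, and gives cases in which it can be met. Stability then follows from one application of the Cauchy–Schwarz inequality.

That step is the standard contraction estimate for the resolvent of a monotone operator [8]. The closest work in estimation is proximity MHE [9], where weighting the prior term by a Lyapunov matrix of the observer ensures stability; see also [5]. The reweighting in Corollary 3 is taken from that line of work. We are not aware of an earlier counterexample to the theorem. Theorems 3 and 4 of [1], on bounded noise, do not use the invalid step and are not revisited.

**Notation:** Inequalities between symmetric matrices refer to the semidefinite order, as does the word "nondecreasing". The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. For $P>0$, we put $\langle u,v\rangle_P=u^{\mathrm T}Pv$ and write $\|\cdot\|_P$ for the associated vector and induced norms. The spectral radius is $\rho(\cdot)$, and $v^*$ is the conjugate transpose of $v$.

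## II. Metamorphic MHE with a Riccati Arrival Cost

### A. The augmented system

Consider the system $x_{k+1}=Ax_k+Gw_k$, $y_k=Cx_k+\nu_k$, and an observer gain $L$ for which $A_L=A-LC$ is Schur stable. Stacking the observer state and its error gives the matrices

$$
A_e=\begin{bmatrix}A&LC\\0&A_L\end{bmatrix},\qquad
G_e=\begin{bmatrix}0&L\\G&-L\end{bmatrix},\qquad
C_e=\begin{bmatrix}C&C\end{bmatrix}.
$$

Fix $Q,R,M>0$, independent of $\lambda$, and define

$$
Q_e=\Big(\frac{1-\lambda}{\lambda}M+\operatorname{diag}(Q^{-1},0)\Big)^{-1}.
$$

The arrival cost in [1] is weighted by the inverse of $\Phi_k$, where

$$
\Phi_{k+1}=G_eQ_eG_e^{\mathrm T}+A_ef(\Phi_k)A_e^{\mathrm T}, \tag{1}
$$

$$
f(X)=X-XC_e^{\mathrm T}(R+C_eXC_e^{\mathrm T})^{-1}C_eX .
$$

A larger $\Phi_k$ therefore gives less weight to old data.

### B. Monotonicity of the forgetting effect

The following statement contains [1, Theorem 1]. It needs no observability, controllability or invertibility of $\Phi_k$.

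**Theorem 1.** *Let $\Phi_0\ge0$ be independent of $\lambda$. Then $d\Phi_k/d\lambda\ge0$ for all $k\ge0$ and $\lambda\in(0,1)$.*

**Proof.** Inversion reverses the order of positive definite matrices. Hence $Q_e$ is nondecreasing in $\lambda$. For $X>0$, the matrix inversion lemma gives

$$
f(X)=(X^{-1}+C_e^{\mathrm T}R^{-1}C_e)^{-1},
$$

which involves two inversions. Thus $0\le X\le Y$ implies $0\le f(X)\le f(Y)$; in the singular case, add $\varepsilon I$ to $X$ and $Y$ and let $\varepsilon\downarrow0$. By induction in (1), every $\Phi_k$ is positive semidefinite and nondecreasing in $\lambda$. It is also rational in $\lambda$ with no pole in $(0,1)$, so its derivative exists and is positive semidefinite. ∎

For the steady state we use the standard Riccati convergence theorem [7, Sec. 4.4]. If $(A_e,C_e)$ is detectable and $(A_e,G_eQ_e^{1/2})$ is stabilizable, then (1) converges from every $\Phi_0\ge0$ to its unique positive semidefinite fixed point $\Phi_\infty$. Moreover,

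$$
T=A_e-A_e\Phi_\infty C_e^{\mathrm T}(R+C_e\Phi_\infty C_e^{\mathrm T})^{-1}C_e
$$

is Schur stable. The next statement contains [1, Corollary 1].

**Corollary 1.** *If $G$ and $L$ are nonsingular, then $d\Phi_\infty/d\lambda>0$ on $(0,1)$.*

**Proof.** Stabilizability holds because $G_e$ is nonsingular. Detectability holds because

$$
A_e-\begin{bmatrix}L\\0\end{bmatrix}C_e=\operatorname{diag}(A_L,A_L).
$$

The derivative of $X\mapsto X-A_ef(X)A_e^{\mathrm T}$ at $\Phi_\infty$ is the invertible map $\Delta\mapsto\Delta-T\Delta T^{\mathrm T}$. Since $\Phi_\infty\ge G_eQ_eG_e^{\mathrm T}>0$, the implicit function theorem and uniqueness show that $\Phi_\infty$ is differentiable in $\lambda$.

By Theorem 1, the limit $\Phi_\infty$ is nondecreasing in $\lambda$, and hence so is $f(\Phi_\infty)$. The fixed point equation now gives

$$
\frac{d\Phi_\infty}{d\lambda}\ge G_e\frac{dQ_e}{d\lambda}G_e^{\mathrm T}
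=\lambda^{-2}G_eQ_eMQ_eG_e^{\mathrm T}>0. \qquad ∎
$$

Detectability replaces here the observability of $(A_e,C_e)$ claimed in [1, Proposition 1]. That claim fails, since $C_eA_e^k=\begin{bmatrix}CA^k&CA^k\end{bmatrix}$ for all $k$.

## III. The Estimator of the Initial State

Theorem 2 of [1] concerns the noise-free error dynamics, so we consider

$$
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,\qquad x_k\in\mathbf R^n .
$$

Throughout this section we assume, as in [1], that $(A,C)$ is observable, $A_L=A-LC$ is Schur stable, $N\ge n$, $\lambda\in(0,1)$ and $\mu,\bar\mu>0$. The further assumption $\mu\ne\bar\mu$ made there is not needed.

### A. The cost and its error dynamics

At time $k+N$, a candidate $\xi_0$ for $x_k$ is propagated by the observer

$$
\xi_{i+1}=A_L\xi_i+Bu_{k+i}+Ly_{k+i}.
$$

The estimate $\hat x_k$ is the value of $\xi_0$ that minimizes

$$
J=\bar\lambda\,\|\xi_0-\bar x_k\|^2+\lambda\sum_{i=0}^N\|y_{k+i}-C\xi_i\|^2,
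\qquad \bar\lambda=\lambda\mu+(1-\lambda)\bar\mu . \tag{2}
$$

The prior $\bar x_0$ is given, and $\bar x_{k+1}=A_L\hat x_k+Bu_k+Ly_k$. Write $e_k=x_k-\hat x_k$ and

$$
s=\frac{\lambda}{\bar\lambda},\qquad
W=\sum_{i=0}^N(CA_L^i)^{\mathrm T}CA_L^i,\qquad
S=I+sW,\qquad \bar A_L=S^{-1}A_L .
$$

Output injection preserves observability, so $W>0$. Also, $ds/d\lambda=\bar\mu/\bar\lambda^2>0$, and $s\to0$ as $\lambda\to0$. The matrix $\bar A_L$ is the error matrix of [1].

**Proposition 1.** *The errors satisfy $Se_0=x_0-\bar x_0$ and*

$$
(I+sW)e_{k+1}=A_Le_k . \tag{3}
$$

**Proof.** Put $e=x_k-\xi_0$. Then $x_{k+i}-\xi_i=A_L^ie$, so

$$
J/\bar\lambda=\|e-(x_k-\bar x_k)\|^2+s\,e^{\mathrm T}We .
$$

The minimizer satisfies $Se_k=x_k-\bar x_k$. The prior update gives $x_{k+1}-\bar x_{k+1}=A_Le_k$. ∎

### B. Stability and decay of the error

Fix a Lyapunov matrix of the observer, that is, a matrix $P>0$ with $A_L^{\mathrm T}PA_L<P$. In [1], the decay rate is measured by the decrease of $V(e)=\|Se\|_P^2$ over one step of (3):

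$$
D_\lambda(e)=V(e)-V(\bar A_Le)=\|Se\|_P^2-\|A_Le\|_P^2 .
$$

This is the form $e^{\mathrm T}\bar Q_Le$ of that paper. Its Theorem 2 asserts that:

1. $\bar A_L$ is Schur stable;
2. $e_k\to0$ exponentially;
3. $D_\lambda$ increases with $\lambda$, provided $\mu<\bar\mu$ or $\bar\mu<\mu\le\bar\mu+1/\lambda$.

The missing hypothesis is

$$
PW+WP\ge0 . \tag{4}
$$

Define

$$
\alpha=\|A_L\|_P<1,\qquad \kappa=\min_{\|e\|_P=1}\langle e,We\rangle_P .
$$

Neither number depends on $\lambda$, and (4) is equivalent to $\kappa\ge0$.

**Theorem 2.** *Suppose that (4) holds. Then, for all $\mu,\bar\mu>0$ and $\lambda\in(0,1)$:*

*(i) $\bar A_L$ is Schur stable;*

*(ii) $\|e_k\|_P\le\big(\alpha/(1+s\kappa)\big)^k\|e_0\|_P$ for all $k\ge1$;*

*(iii) $D_\lambda(e)>0$ and $dD_\lambda(e)/d\lambda>0$ for all $e\ne0$.*

*Conversely, if for some $\mu,\bar\mu>0$ one has $dD_\lambda(e)/d\lambda\ge0$ for all $e$ and all sufficiently small $\lambda>0$, then (4) holds.*

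**Proof.** Take the $P$-inner product of (3) with $e_{k+1}$. By the Cauchy–Schwarz inequality,

$$
(1+s\kappa)\|e_{k+1}\|_P^2\le\langle e_{k+1},A_Le_k\rangle_P\le\alpha\|e_{k+1}\|_P\|e_k\|_P .
$$

This proves (ii), and also (i) because $e_0$ is arbitrary. Next,

$$
D_\lambda(e)=\big(\|e\|_P^2-\|A_Le\|_P^2\big)+2s\langle e,We\rangle_P+s^2\|We\|_P^2 .
$$

For $e\ne0$, the constant and quadratic coefficients are positive, and the linear one is nonnegative by (4). Since $ds/d\lambda>0$, this proves (iii). Conversely, if the derivative with respect to $s$ is nonnegative for all small $s>0$, then the linear coefficient is nonnegative. As $e$ is arbitrary, this is (4). ∎

When $\mu\ne\bar\mu$, the proviso in assertion 3 holds for all small $\lambda$. Thus, for a given $P$, *the three assertions of [1] hold together for all $\lambda\in(0,1)$ if and only if (4) holds*. If $\kappa>0$ and $A_L\ne0$, the contraction factor in (ii) is also strictly decreasing in $\lambda$, in a norm that does not depend on $\lambda$.

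We next give cases in which the hypothesis can be met.

**Corollary 2.** *There is a Lyapunov matrix $P$ with $\kappa>0$, so that (i)–(iii) hold, in each of the following cases:*

*(a) $\|A_L\|<1$;*

*(b) $A_L$ is nilpotent;*

*(c) $N\ge N_0$, where $N_0$ depends only on $A_L$ and $C$.*

**Proof.** In case (a), take $P=I$. For the other cases, put

$$
W_\infty=\sum_{i\ge0}(CA_L^i)^{\mathrm T}CA_L^i>0 .
$$

Then $A_L^{\mathrm T}W_\infty A_L=W_\infty-C^{\mathrm T}C\le W_\infty$. Hence, if $P_0$ is any Lyapunov matrix, so is $P=W_\infty+\varepsilon P_0$ for every $\varepsilon>0$. Since $2W_\infty^2>0$, we can fix $\varepsilon$ so small that $PW_\infty+W_\infty P>0$. In case (b), $W=W_\infty$. Case (c) follows from $W\to W_\infty$ as $N\to\infty$. ∎

The additional hypothesis can be dropped if the cost is modified as in proximity MHE [9].

**Corollary 3.** *Let $P$ be any Lyapunov matrix of $A_L$, and replace $\|\xi_0-\bar x_k\|^2$ in (2) by $\|\xi_0-\bar x_k\|_P^2$. Then, for every $N\ge n$, the modified estimator satisfies (i)–(iii) in the coordinates $P^{1/2}x$, with the identity as Lyapunov matrix.*

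**Proof.** In these coordinates the modified cost has the form (2). The observer matrix becomes $P^{1/2}A_LP^{-1/2}$, whose norm is less than one. Apply Corollary 2(a). ∎

For the unmodified estimator, stability alone can be certified from the horizon and the observer poles. Let $\eta>0$ be the smallest eigenvalue of $W$.

**Proposition 2.** *Let $\sum_{j=0}^{n-1}c_jz^j$ be the remainder of $z^{N+1}$ modulo the characteristic polynomial of $A_L$. If*

$$
\sum_{j=0}^{n-1}\sqrt{j+1}\,|c_j|\le1, \tag{5}
$$

*then $\rho(\bar A_L)\le1/(1+s\eta)<1$. Condition (5) holds for all sufficiently large $N$.*

**Proof.** Let $A_Lv=zSv$, where $z\in\mathbf C$ and $0\ne v\in\mathbf C^n$. Put

$$
a_i=\|CA_L^iv\|,\qquad \delta=\Big(a_0^2+\sum_{i=0}^N(a_{i+1}-a_i)^2\Big)^{1/2}.
$$

Telescoping and the Cauchy–Schwarz inequality give $a_j\le\sqrt{j+1}\,\delta$ for $j<n$. By the Cayley–Hamilton theorem and (5), $a_{N+1}\le\sum_j|c_j|a_j\le\delta$. Therefore

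$$
|v^*WA_Lv|\le\sum_{i=0}^Na_ia_{i+1}
=\sum_{i=0}^Na_i^2-\frac{\delta^2-a_{N+1}^2}{2}\le v^*Wv .
$$

The left side equals $|z|\,v^*(W+sW^2)v$, which is at least $|z|(1+s\eta)\,v^*Wv$. This proves the bound.

Finally, increasing $N$ by one multiplies the vector $(c_j)$ by the companion matrix of the characteristic polynomial. That matrix is Schur stable, so every $c_j$ tends to zero. ∎

## IV. Illustrative Counterexample

We now show that the standing assumptions of Section III do not suffice. Take $n=N=2$, zero input, and

$$
A=\begin{bmatrix}1&0.7\\0&0.9\end{bmatrix},\qquad
C=\begin{bmatrix}0.25&-0.5\end{bmatrix},\qquad
L=\begin{bmatrix}0.4\\0\end{bmatrix}.
$$

Then

$$
A_L=0.9\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad
CA_L^i=\frac{0.9^i}{4}\begin{bmatrix}1&i-2\end{bmatrix},
$$

so $A_L$ is Schur stable and $(A,C)$ is observable. Choose $\mu=0.15$ and $\bar\mu=0.1$, the weights used in the simulations of [1]. They satisfy $\bar\mu<\mu\le\bar\mu+1/\lambda$ on $(0,1)$. Every hypothesis of [1, Theorem 2] is therefore met.

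**Proposition 3.** *For these data, $\bar A_L$ has a real eigenvalue greater than one for every $\lambda\in[0.01,1)$. All three assertions of [1, Theorem 2] fail, the third for every Lyapunov matrix $P$.*

**Proof.** All decimals in this proof are exact. Put $\sigma=s/16=5\lambda/(8+4\lambda)$, which lies in $[0.006,\,0.42]$ for the stated values of $\lambda$. We have

$$
sW=\sigma\begin{bmatrix}2.4661&-2.81\\-2.81&4.81\end{bmatrix},
$$

and hence

$$
\det(S-A_L)=0.01-1.80139\,\sigma+3.965841\,\sigma^2<0.01-1.8\,\sigma+4\sigma^2 .
$$

The last polynomial is convex. It equals $-0.000656$ at $\sigma=0.006$ and $-0.0404$ at $\sigma=0.42$, so it is negative between these points. Since $\det S>0$, the monic polynomial $\det(zI-\bar A_L)$ is negative at $z=1$. It therefore has a real root $z>1$, which refutes assertion 1.

By Proposition 1, the prior $\bar x_0$ can be chosen so that $e_0$ is a corresponding eigenvector. Then $e_k=z^ke_0$ diverges, which refutes assertion 2.

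If assertion 3 held for some $P$, the converse part of Theorem 2 would give (4). Part (i) would then make $\bar A_L$ Schur stable, a contradiction. ∎

At $\lambda=0.5$, for example, the unstable eigenvalue is approximately $1.083$, whereas both observer poles are at $0.9$.

Counterexamples exist for every horizon and all weights. Fix any $N\ge2$ and $s>0$, and take

$$
L=0,\qquad A=r\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad C=c\begin{bmatrix}1&-N\end{bmatrix},\qquad r,c>0 .
$$

This pair is observable. At $r=1$,

$$
\det(S-A_L)=sW_{12}+s^2\det W=-\tfrac12sN(N+1)c^2+O(c^4),
$$

which is negative for small $c$. Fix such a $c$. By continuity, the determinant stays negative for some $r\in(0,1)$. For this $r$, the matrix $A_L$ is Schur stable and $\bar A_L$ is not. In particular, the threshold $N_0$ in Corollary 2 must depend on the system, even when $n=2$.

## V. Conclusion

The forgetting theorem of metamorphic MHE follows, under weaker hypotheses, from the order reversal of matrix inversion. The main stability theorem is false in its stated generality. For a given Lyapunov matrix of the observer, its three conclusions hold together for all $\lambda\in(0,1)$ exactly when $PW+WP\ge0$, and they then follow from one inner product and one quadratic expansion. A designer can secure this condition by using a contractive or deadbeat observer, by lengthening the horizon, or by weighting the prior term with a Lyapunov matrix of the observer.
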